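# A Direct Proof of the Curse of Horizon in Off-Policy Evaluation via Weighted Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bacon and Brunskill proved that the variance of importance sampling in an ergodic Markov decision process grows exponentially with the horizon, at an explicit rate. Their proof uses a martingale concentration inequality to show that the estimator is usually tiny, and then converts this tail bound into a variance bound. We show that neither step is needed. With a suitable bounded weight, the second moment of the estimator is multiplied by at least a fixed factor greater than one at every step. This follows from the Cauchy–Schwarz inequality on a single transition. We obtain their theorem under the same assumptions, with the same exponent and a better leading constant, and without invoking any concentration or limit theorem. A companion inequality gives their theorem on per-decision importance sampling.

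## 1 Introduction

Off-policy evaluation asks for the value of one policy when the data come from another. Importance sampling (IS) and per-decision importance sampling (PDIS) answer this question without bias (Precup et al., 2000), but their weights are products of many likelihood ratios. If the ratios are independent, their second moments multiply and exponential variance is immediate. In a Markov decision process (MDP) they are dependent. The two policies may also agree in many states, where the second moment of the ratio is exactly one.

Liu et al. (2020, Theorem 4) proved that exponential growth still occurs, on general state spaces. Their argument has four steps:

1. Solve Poisson's equation for the log-likelihood ratio.
2. Write the log-likelihood ratio as a linear drift plus a martingale and boundary terms.
3. Apply Azuma's inequality to bound the probability that the estimator exceeds half its mean.
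4. Condition on that event and use the law of total variance.

The first step defines the constant in their statement, so we keep it. We replace the other three by one observation. Subtract the one-step expectation of the Poisson solution from a suitable constant, and use the result as a weight. The weighted second moment then grows by a fixed factor from *every* state, including those where the policies agree.

Section 3 states this inequality, and Section 4 iterates it to obtain the main theorem. The complete argument is in Appendix B. So that no work is left to a citation, Appendix A constructs the Poisson solution directly from the assumptions. Appendix C treats PDIS and is not used for the main theorem.

## 2 Notation and Problem Setting

We work in the setting of Liu et al. (2020). Fix an MDP with an initial distribution, a discount factor $\gamma\in[0,1]$ and a sequence of reward functions $r_t(s,a)\in[0,1]$. Let $\mu$ be the behavior policy and $\pi$ the target policy, with $\pi(\cdot|s)$ absolutely continuous with respect to $\mu(\cdot|s)$. Expectations without a subscript are under $\mu$. Write $x_t=(s_t,a_t)$ and

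$$
\rho(s,a)=\frac{\pi(a|s)}{\mu(a|s)},\qquad \rho_{1:T}=\prod_{t=1}^T\rho(x_t),\qquad G_T=\sum_{t=1}^T\gamma^{t-1}r_t .
$$

The value is $v^\pi=v^\pi_T=\mathbb E_\pi[G_T]\le T$. Both

$$
\hat v_{\rm IS}=\rho_{1:T}G_T\qquad\text{and}\qquad \hat v_{\rm PDIS}=\sum_{t=1}^T\gamma^{t-1}\rho_{1:t}r_t
$$

have mean $v^\pi$. Let $P$ be the transition operator of the state–action chain under $\mu$, so that $Pg(x)=\mathbb E[g(x_{t+1})\mid x_t=x]$. Since $\rho$ is a likelihood ratio,

$$
P\rho=1. \tag{1}
$$

**Assumption 1 (Harris ergodic).** The chain $(x_t)$ is Harris ergodic under $\mu$, with stationary distribution $d^\mu$.

**Assumption 2 (Drift property).** We have $PB\le\lambda B+b\mathbf 1_K$ for a finite function $B\ge1$, constants $\lambda\in(0,1)$ and $b<\infty$, and a petite set $K$.

Here *petite* means that there are a probability distribution $(\alpha_j)_{j\ge0}$ and a nonzero measure $\nu$ such that $\sum_j\alpha_jP^j(x,\cdot)\ge\nu$ for all $x\in K$.

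**Assumption 3 (Bounded ratio).** The function $\log\rho$ is bounded.

As in Liu et al., the policies are assumed to differ in the sense that

$$
c=\mathbb E_{d^\mu}[D_{\rm KL}(\mu\|\pi)]=-\mathbb E_{d^\mu}[\log\rho]>0 .
$$

Their constant $c_1$ is one for which Poisson's equation

$$
\hat f-P\hat f=\log\rho+c \tag{2}
$$

has a solution with $|\hat f|<c_1\sqrt B$. Our results hold for every such $c_1$.

If $\|B\|_\infty=\infty$, the exponents in Theorems 1 and 2 below are zero, and their lower bounds follow from $\operatorname{Var}\ge0$. We therefore take $B$ to be bounded. Because $B\ge1$, the following classical fact shows that a constant $c_1$ exists.

**Lemma 1.** *Under Assumptions 1–3 with $B$ bounded, equation (2) has a bounded solution.*

Fix $\hat f$ and $c_1$ as above, and set

$$
H=c_1\sqrt{\|B\|_\infty},\qquad A=\frac{2H^2}{c},\qquad \kappa=\frac{c}{4A}=\frac{c^2}{8c_1^2\|B\|_\infty}.
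$$

Then $|\hat f|<H$. By (1), $\rho\ge1$ at some point, and evaluating (2) there gives $c<2H$. Hence $A>H$ and $0<\kappa<1/2$.

## 3 Finite-Horizon Analysis

The unweighted factor $P(\rho^2)$ can equal one, so it gives no uniform rate of growth. We use instead the weight

$$
w=A-P\hat f,\qquad\text{which satisfies}\qquad 0<A-H\le w\le2A. \tag{3}
$$

**Lemma 2 (One-step growth).** *At every state–action pair, $(1-\kappa)\,P(\rho^2w)\ge w$.*

*Proof Sketch.* Put $m=P(\rho^2)$. By (2), the difference $P(\rho^2w)-w$ is at least $A(m-1)+cm$ minus one cross term. Cauchy–Schwarz bounds that term by $A(m-1)+cm/2$. See Appendix B.1. □

The weight tends to be large where much disagreement between the policies lies ahead. It thus spreads the growth of the second moment over all steps. Since rewards are nonnegative, the lemma can be iterated on the estimator itself.

**Corollary 1.** *For all $T\ge k\ge1$,*

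$$
\mathbb E[\hat v_{\rm IS}^2]\ \ge\ \frac{A-H}{2A}\,(v^\pi_k)^2\,(1-\kappa)^{-(T-k)} .
$$

## 4 Asymptotic Analysis

We can now state the main theorem.

**Theorem 1 (Variance of the IS estimator).** *Under Assumptions 1–3, there is $T_0$ such that for all $T>T_0$,*

$$
\operatorname{Var}(\hat v_{\rm IS})\ \ge\ (v^\pi)^2\exp\!\Big(\frac{Tc^2}{8c_1^2\|B\|_\infty}\Big)-(v^\pi)^2 .
$$

*If $\mathbb E_{a\sim\mu}[\rho(s,a)^2]\le M_\rho^2$ for all $s$, then $\operatorname{Var}(\hat v_{\rm IS})\le T^2M_\rho^{2T}-(v^\pi)^2$ for all $T$.*

This implies Theorem 4 of Liu et al. (2020), which has $(v^\pi)^2/4$ in front of the exponential.

*Proof Sketch.* The base $(1-\kappa)^{-1}$ in Corollary 1 is strictly larger than $e^\kappa$. The gap absorbs both the constant and the factor $(v^\pi)^2\le T^2$. See Appendix B.3. □

In PDIS, each ratio $\rho_{1:t}$ multiplies only the latest reward, so the monotonicity of the return is no longer available. A one-step inequality for $\sqrt\rho$ takes the place of Lemma 2 and gives the following bound.

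**Lemma 3.** *Let $q=1-3\kappa/4$. If $W\in[0,1]$ is a function of the first $t$ steps, then*

$$
\mathbb E[(\rho_{1:t}W)^2]\ \ge\ \frac{(\mathbb E_\pi W)^3}{16\,q^{2t}} .
$$

Taking $W=G_T/T$ gives $\mathbb E[\hat v_{\rm IS}^2]\ge (v^\pi)^3e^{3\kappa T/2}/(16T)$. So Theorem 1 also holds if the rewards are chosen afresh for each horizon, provided $\log v^\pi=o(T)$. Taking $W=r_t$ leads to Theorem 5 of Liu et al.

**Theorem 2 (Variance of the PDIS estimator).** *Under Assumptions 1–3, there is $T_0$ such that for all $T>T_0$,*

$$
\operatorname{Var}(\hat v_{\rm PDIS})\ \ge\ \sum_{t=T_0}^T\frac{\gamma^{2t-2}(\mathbb E_\pi r_t)^2}{4}\exp\!\Big(\frac{tc^2}{8c_1^2\|B\|_\infty}\Big)-(v^\pi)^2 .
$$

*With $M_\rho$ as in Theorem 1 and $U_\rho=\sup\rho$, for all $T$,*

$$
\operatorname{Var}(\hat v_{\rm PDIS})\ \le\ T\sum_{t=1}^T\gamma^{2t-2}\min\{M_\rho^{2t},\ U_\rho^{2t}\,\mathbb E[r_t^2]\}-(v^\pi)^2 .
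$$

*Proof Sketch.* Lemma 3 covers every term except those where $\mathbb E_\pi r_t$ is very small. These exceptional terms are dominated by a convergent geometric series. See Appendix C.2. □

## 5 Related Work

The closest work is Liu et al. (2020), to whom both theorems and the use of (2) in this problem are due. They draw on Glynn and Meyn (1996) and Glynn and Olvera-Cravioto (2019). The route from Poisson's equation to a martingale tail bound also appears in Glynn and Ormoneit (2002). Our upper bounds use the same short arguments as Liu et al.; see also Metelli et al. (2018). Our contribution concerns the lower bounds.

Glynn (1994) studied the variance of importance sampling for finite Markov chains and identified its growth rate with a Perron–Frobenius eigenvalue. We share that viewpoint. Lemma 2 is a Collatz–Wielandt lower bound for the operator $g\mapsto P(\rho^2g)$, although no spectral theory is needed to use it. Inequalities in the opposite direction are a standard way to certify efficient importance samplers (Blanchet et al., 2012).

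Correcting a constant by a solution of Poisson's equation is the perturbed test function idea (Kushner, 1984). It also corresponds to the first-order expansion of the eigenfunctions studied by Kontoyiannis and Meyn (2003). What we add is that the explicit weight (3) satisfies an exact one-step inequality at the rate of Liu et al., with a Cauchy–Schwarz proof. The use of $\mathbb E\sqrt{\rho_{1:t}}$ in Lemma 3 goes back to Kakutani (1948).

Exponential lower bounds for particular MDPs appear in Guo et al. (2017). Kallus and Uehara (2020) show that the efficiency bound of the non-Markov model is generally exponential in the horizon, which is a statement about a different quantity.

## 6 Discussion

The exponential variance of importance sampling follows from two identities for a single transition, (1) and (2). One does not need to know how the likelihood ratio behaves on a typical trajectory. Assumption 1 enters only through the existence of a stationary distribution, so aperiodicity plays no role. We have not optimized the rate. Like the original statement, our lower bounds are informative only when the drift function is bounded.

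## A Proof of Lemma 1

A reader who accepts that a bounded drift function gives uniform ergodicity (Meyn and Tweedie, 2009, Chapter 16) may take $\hat f=\sum_{k\ge0}P^k(\log\rho+c)$ and skip this appendix. The standard contraction argument below uses only the definitions.

*Proof.* Since $B\ge1$, the drift property gives $b\mathbf 1_K\ge1-\lambda+PB-B$. Apply $P^i$ and sum over $0\le i<n$. For a large fixed $n$ and every $x$,

$$
b\sum_{i<n}P^i(x,K)\ \ge\ n(1-\lambda)-\|B\|_\infty\ \ge\ 1 .
$$

So the Markov kernel $S=\frac1n\sum_{i<n}\sum_j\alpha_jP^{i+j}$ satisfies $S(x,\cdot)\ge\nu/(nb)$ for all $x$. Let $\epsilon>0$ be the mass of $\nu/(nb)$, and write $\operatorname{osc}g=\sup g-\inf g$. Then $\operatorname{osc}(Sg)\le(1-\epsilon)\operatorname{osc}g$ for bounded $g$.

In $S$, replace all sufficiently high powers of $P$, of total weight at most $\epsilon/4$, by the identity. Since $\operatorname{osc}(g-P^jg)\le2\operatorname{osc}g$, the resulting kernel $R$ satisfies $\operatorname{osc}(Rg)\le(1-\epsilon/2)\operatorname{osc}g$. It is a finite convex combination of powers of $P$. Hence it preserves $d^\mu$, and $I-R=(I-P)Q$ for a polynomial $Q$ in $P$.

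Take $g=\log\rho+c$. Each $R^kg$ has $d^\mu$-mean zero, so $\|R^kg\|_\infty\le(1-\epsilon/2)^k\operatorname{osc}g$. Thus $\hat f=Q\sum_{k\ge0}R^kg$ is bounded and satisfies $(I-P)\hat f=g$. ∎

## B Proofs for the IS Estimator

### B.1 Proof of Lemma 2

Let $m=P(\rho^2)$. By (1),

$$
P\big((\rho-1)^2\big)=m-1\ge0,\qquad P\big((\rho+1)^2\big)=m+3\le4m .
$$

By (2), $w=A-\hat f+\log\rho+c$. Substituting this into $P(\rho^2w)$ and subtracting $w=A-P\hat f$ gives

$$
P(\rho^2w)-w=A(m-1)+cm-P\big((\rho^2-1)\hat f\big)+P(\rho^2\log\rho).
$$

The last term is nonnegative by (1), because $\rho^2\log\rho\ge\rho\log\rho\ge\rho-1$. By Cauchy–Schwarz, and then the arithmetic–geometric mean inequality with $Ac/2=H^2$,

$$
P\big((\rho^2-1)\hat f\big)\ \le\ 2H\sqrt{(m-1)m}\ \le\ A(m-1)+\frac{cm}2 .
$$

Therefore $P(\rho^2w)-w\ge cm/2=\kappa\cdot2Am\ge\kappa P(\rho^2w)$, using $w\le2A$. ∎

### B.2 Proof of Corollary 1

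Let $Y_t=\rho_{1:t}G_t$ and $u_t=\mathbb E[Y_t^2w(x_t)]$. Rewards are nonnegative, so $Y_{t+1}\ge\rho(x_{t+1})Y_t\ge0$. The Markov property and Lemma 2 give

$$
u_{t+1}\ \ge\ \mathbb E\big[Y_t^2\,P(\rho^2w)(x_t)\big]\ \ge\ \frac{u_t}{1-\kappa}.
$$

Iterate from $k$ to $T$. By (3), $u_T\le2A\,\mathbb E[Y_T^2]$ and $u_k\ge(A-H)\,\mathbb E[Y_k^2]\ge(A-H)(v_k^\pi)^2$. ∎

### B.3 Proof of Theorem 1

If $v_k^\pi=0$ for every $k$, the lower bound is trivial. Otherwise fix $k$ with $v_k^\pi>0$. Since $(1-\kappa)^{-1}>e^\kappa$, Corollary 1 gives

$$
\mathbb E[\hat v_{\rm IS}^2]\ \ge\ T^2e^{\kappa T}\ \ge\ (v^\pi)^2e^{\kappa T}
$$

for all large $T$.

For the upper bound, conditioning on one step at a time gives $\mathbb E[\rho_{1:T}^2]\le M_\rho^{2T}$. As $G_T\le T$, we get $\mathbb E[\hat v_{\rm IS}^2]\le T^2M_\rho^{2T}$. Subtracting $(v^\pi)^2$ yields both claims. ∎

## C Proofs for the PDIS Estimator

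### C.1 Proof of Lemma 3

Let $z=\sqrt\rho$ and $\tilde w=A+2H+P\hat f$. Then $A+H\le\tilde w\le A+3H\le4A$. By (1),

$$
\delta:=1-Pz=\tfrac12P\big((1-z)^2\big).
$$

We need two estimates. First, $(z-1)\hat f\le c/4+A(1-z)^2/2$ by the arithmetic–geometric mean inequality, so

$$
P(z\hat f)\le P\hat f+c/4+A\delta .
$$

Second, put $y=\log z$ and $y_+=\max(y,0)$. By (2) and $c<2H$, we have $y_+\le H-c/2$. For every real $y$, $\sinh y-y=\int_0^y(\cosh s-1)\,ds\le y_+(\cosh y-1)$. Multiplying by $2z$ gives $\rho-1-z\log\rho\le(H-c/2)(1-z)^2$, so

$$
-P(z\log\rho)\le(2H-c)\delta .
$$

By (2), $\tilde w=A+2H-c+\hat f-\log\rho$. The two estimates now give

$$
P(z\tilde w)=(A+2H-c)(1-\delta)+P(z\hat f)-P(z\log\rho)\ \le\ \tilde w-\frac{3c}4\ \le\ q\,\tilde w ,
$$

where the last step uses $\tilde w\le4A=c/\kappa$. Iterate this inequality, starting from $\mathbb E[z(x_1)]\le1$. Since $A>H$ and $q>1/2$,

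$$
\mathbb E\sqrt{\rho_{1:t}}\ \le\ \frac{A+3H}{A+H}\,q^{t-1}\ \le\ 4q^t .
$$

Finally, let $Y=\rho_{1:t}W\le\rho_{1:t}$. Hölder's inequality gives

$$
(\mathbb E_\pi W)^3=(\mathbb EY)^3\le(\mathbb E\sqrt Y)^2\,\mathbb E[Y^2]\le16q^{2t}\,\mathbb E[Y^2].\qquad∎
$$

### C.2 Proof of Theorem 2

Let $Z_t=\gamma^{t-1}\rho_{1:t}r_t\ge0$. Then

$$
\sum_{t=1}^T\mathbb E[Z_t^2]\ \le\ \mathbb E[\hat v_{\rm PDIS}^2]\ \le\ T\sum_{t=1}^T\mathbb E[Z_t^2]. \tag{4}
$$

The upper bound follows because $\mathbb E[\rho_{1:t}^2r_t^2]$ is at most $M_\rho^{2t}$ and at most $U_\rho^{2t}\,\mathbb E[r_t^2]$.

For the lower bound, put $p_t=\mathbb E_\pi r_t$ and $\theta=q^4e^{3\kappa}$. We have $\theta<1$ since $q<e^{-3\kappa/4}$. For every $t$,

$$
\tfrac14\gamma^{2t-2}p_t^2e^{\kappa t}\ \le\ \mathbb E[Z_t^2]+4\theta^t. \tag{5}
$$

Indeed, if $p_t\ge4q^{2t}e^{\kappa t}$, Lemma 3 bounds the left side by $\mathbb E[Z_t^2]$. Otherwise the left side is at most $4\theta^t$.

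If every $Z_t$ vanishes almost surely, both sides of the claimed bound are zero. Otherwise fix $k$ with $\mathbb E[Z_k^2]>0$, and choose $T_0>k$ with $4\sum_{t\ge T_0}\theta^t\le\mathbb E[Z_k^2]$. Summing (5) and using (4),

$$
\sum_{t=T_0}^T\tfrac14\gamma^{2t-2}p_t^2e^{\kappa t}\ \le\ \mathbb E[Z_k^2]+\sum_{t=T_0}^T\mathbb E[Z_t^2]\ \le\ \mathbb E[\hat v_{\rm PDIS}^2].
$$

Subtracting $(v^\pi)^2$ completes the proof. ∎
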